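\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\F}{\mathbb{F}}
\newcommand{\pt}[1]{\langle #1\rangle}

\begin{document}

\title{The Achievable $(r,l)$ Pairs of Multicast Networks:\\ A Characterization for Linear and Nonlinear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das and Rai showed that a network can have an $(mk,mn)$ fractional linear solution and no shorter linear solution of the same rate. This raises the question of which sets of pairs $(r,l)$ can be the achievable ones. We answer it for zero-error codes on acyclic single-source multicast networks, with the number of messages unrestricted. Fix a prime power $q$. Let $R_q(l)$ and $G_q(l)$ be the largest message dimensions achievable at block length $l$ by $\F_q$-linear codes and by arbitrary $q$-ary codes. We show that two nonnegative integer-valued functions arise in this way from a multicast network if and only if they are superadditive, $R_q\le G_q$, and both equal $\lfloor Cl\rfloor$ for all large $l$, for one positive rational $C$. We also characterize the family $(R_q)$ over all finite fields at once. For three-layer networks, we characterize this family jointly with the performance of nonlinear codes over edge alphabets of every size. The networks we construct have three layers, but are very large.
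\end{abstract}

\section{Introduction}
An $(r,l)$ fractional network code delivers $r$ symbols of each message while sending $l$ symbols over each edge \cite{cannons}. The capacity of a network records only the supremum of the achievable ratios $r/l$. Das and Rai \cite{dasrai} showed that the ratio does not decide whether a pair is achievable. For all $k,n$ and $m\ge2$, they gave a network with an $(mk,mn)$ linear solution and no $(wk,wn)$ linear solution for $w<m$. Behind this example lies a general question: what does the achievability of some pairs imply about the achievability of others?

A few implications are elementary. Codes can be padded and used side by side. A linear code can be read over an extension field or over a subfield, and it can be regarded as a nonlinear code. In a multicast network, moreover, the min-cut bound is met at all large block lengths.

In this paper we prove that multicast networks obey no other rule. Any prescription of the linearly achievable pairs over all finite fields that respects these implications is realized exactly by one multicast network. Over a fixed field, the linearly achievable pairs and the pairs achievable by arbitrary codes can be prescribed together. For three-layer networks, we characterize linear codes over all fields and arbitrary codes over all alphabets simultaneously.

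For example, there is a multicast network with a binary linear $(100,100)$ solution in which no binary code of length $99$, linear or not, delivers even one bit of each message, and no binary code of length $199$ delivers $101$ bits. All results concern zero-error codes. The number of messages is chosen by the construction and is very large.

\subsection{Related Work}
The M-network \cite{medard} has an $(l,l)$ linear solution exactly when $l$ is even \cite{dfz07}. Networks whose admissible dimensions are the multiples of a given integer appear in \cite{das,connelly}. The step to arbitrary rates was taken in \cite{dasrai}, and the interaction of dimension and characteristic is studied in \cite{das19}. These networks are not multicast. The divisibility arguments for them concern linear codes at capacity, where the cut-set inequalities are equalities. The theorem of \cite{dasrai} holds over all fields at once, which is impossible for a multicast network.

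A multicast network has a capacity-achieving scalar linear code over every large field \cite{li,jaggi}. Over small alphabets, solvability is not monotone in the alphabet size \cite{dfz04}, in the field size \cite{sunfield,sunbase}, or in the vector dimension \cite{sunvector}. Vector linear and nonlinear codes can work over smaller alphabets than scalar linear codes \cite{dfz04,etzion,cai,gonen}. These results give particular separations with $r=l$. We determine all possible behaviours, including how far below capacity the best code of each length lies. The difficulty is that below capacity no cut is tight, so the source may protect its messages with an arbitrary outer code.

Our network has a relay for every possible encoding function and a terminal for every decodable set. This idea comes from the universal graphs of Gonen, Haviv, Langberg and Sprintson \cite{gonen} and the Kneser networks of Cai \textit{et al.} \cite{cai}. Its analysis uses a Ramsey argument in the spirit of Erd\H{o}s and Rado \cite{er}, dependent random choice \cite{fox}, and the method of Gowers \cite{gowers} and Samorodnitsky \cite{sam} for extracting a homomorphism from a partly additive map.

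\subsection{Organization of the paper}
Section~\ref{prelims} fixes the model and lists the elementary rules. Section~\ref{results} describes the network, states the key converse (Theorem~\ref{key}), and derives the characterization (Theorem~\ref{main}). Theorem~\ref{key} is proved in Section~\ref{proof}. Section~\ref{conclusion} mentions what remains open.

\section{Preliminaries}\label{prelims}
A \emph{multicast network} is a finite directed acyclic multigraph with one source node, which holds $h\ge1$ messages, and a nonempty set of terminals. Every terminal is reachable from the source and demands all messages. If $\mu$ is the least size of an edge cut separating the source from a terminal, the \emph{capacity} is $C=\mu/h$. We write $[n]=\{1,\dots,n\}$.

In an $[a,b]$ \emph{code}, each message takes $a$ values and each edge carries one of $b$ symbols. That symbol is a function of the messages or symbols available at the tail of the edge. The code is a \emph{solution} if every terminal always recovers all messages. An $(r,l)$ code over a $q$-ary alphabet is a $[q^r,q^l]$ code. It is \emph{linear} over $\F_q$ if the two alphabets are $\F_q^r$ and $\F_q^l$ and all maps are $\F_q$-linear. For integers $b,l\ge1$, define the \emph{profiles}
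\begin{align*}
\Phi(b)&=\max\{a\ge1:\text{there is an $[a,b]$ solution}\},\\
G_q(l)&=\max\{r\ge0:\text{there is a $q$-ary $(r,l)$ solution}\}&&(q\ge2),\\
R_q(l)&=\max\{r\ge0:\text{there is an $(r,l)$ linear solution over $\F_q$}\}&&(q\text{ a prime power}).
\end{align*}
Message alphabets can always be shrunk, so the profiles determine all achievable pairs. A minimum cut gives $\Phi(b)\le b^C$ and $R_q(l)\le G_q(l)\le Cl$.

Some authors, including those of \cite{dasrai}, give each message its own source node. To pass to that model, join $h$ new sources to the old one by $\lceil C\rceil$ edges each. The profiles do not change.

A \emph{three-layer network} consists of the source, a set of relays, and the terminals. Each relay has a single incoming edge, from the source. Each terminal has one incoming edge from each relay in some set. We may assume that relays forward what they receive. A solution is then a choice of one function of the messages for each relay, such that the functions seen by each terminal are jointly injective.

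Consider the following conditions.
\begin{itemize}
\item[(L1)] Each $R_q$ is superadditive: $R_q(l+l')\ge R_q(l)+R_q(l')$.
\item[(L2)] $R_q(l)\le R_{q^k}(l)$ and $kR_{q^k}(l)\le R_q(kl)$ for all $q,k,l$.
\item[(L3)] $R_q(l)=\lfloor Cl\rfloor$ for all but finitely many pairs $(q,l)$.
\item[(N1)] $\Phi$ is nondecreasing and $\Phi(bb')\ge\Phi(b)\Phi(b')$.
\item[(N2)] $q^{R_q(l)}\le\Phi(q^l)$ for all $q,l$.
\item[(N3)] $\Phi(b)=\lfloor b^C\rfloor$ for all but finitely many $b$.
\end{itemize}

\begin{lemma}\label{necessary}
Every multicast network of capacity $C$ satisfies (L1)--(L3), (N1) and (N2). For each $q\ge2$, its profile $G_q$ is superadditive and equals $\lfloor Cl\rfloor$ for all large $l$. A three-layer network also satisfies (N3).
\end{lemma}
\begin{proof}
Padding a code and using two codes side by side give (L1), (N1) and the superadditivity of $G_q$. Extension and restriction of scalars give (L2), and (N2) is immediate.

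Over any field with more elements than there are terminals, a scalar linear code delivers $\mu$ field symbols to every terminal \cite{jaggi}. Applied to $\F_{q^l}$, this delivers $\mu l$ symbols of $\F_q$ and proves (L3). For general $q$ and large $l$, take the product of these codes over the prime power factors of $q$. It distinguishes $q^{\mu l}$ values, so $G_q(l)=\lfloor Cl\rfloor$.

Finally, for fixed $n\ge\mu$ and all large $b$, there are $b^\mu$ words in $[b]^n$ of which any two agree in fewer than $\mu$ positions. This is \cite[Theorem~1.7]{keevash} applied to the complete $n$-partite $\mu$-uniform hypergraph with parts of size $b$. In a three-layer network with $n$ relays, every terminal sees at least $\mu$ relays, and (N3) follows.
\end{proof}

\section{Fractional Solutions of Multicast Networks}\label{results}
Fix a rational $C>0$, an integer $B\ge2$, and a finite set $I$ of \emph{blocks}. A block is a set of code parameters that we wish to make achievable. Each block $i$ has sizes $a_i,b_i$ with $2\le a_i\le b_i^C$. For a given number $h$ of messages, it also has a set $P_i$ of $a_i^h$ \emph{points}, an alphabet $Y_i$ of size $b_i$, and a family $\mathcal F_i$ of maps $P_i\to Y_i$. There are two kinds of blocks.
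\begin{itemize}
\item A \emph{general block} $[a_i,b_i]$ has $P_i=[a_i]^h$ and $Y_i=[b_i]$. The family $\mathcal F_i$ consists of all maps.
\item A \emph{linear block} $(q_i,r_i,l_i)$ has $a_i=q_i^{r_i}$, $b_i=q_i^{l_i}$, $P_i=\F_{q_i}^{r_ih}$ and $Y_i=\F_{q_i}^{l_i}$. The family $\mathcal F_i$ consists of all $\F_{q_i}$-linear maps.
\end{itemize}
We regard the sets $P_i$ as disjoint. Put $\mathcal F=\prod_{i\in I}\mathcal F_i$, and write its elements as $f=(f_i)_{i\in I}$.

Let $h$ be such that $\mu=Ch$ is an integer, and put $D=2\mu$ and $L=B^2D$. The three-layer network $\mathcal N$ has $h$ messages and a relay for each $(f,\nu)\in\mathcal F\times[L]$. It has a terminal attached to each set $T$ of these relays that satisfies both of the following conditions.
\begin{itemize}
\item[(T1)] For every $i$ and all distinct $x,x'\in P_i$, some $(f,\nu)\in T$ has $f_i(x)\ne f_i(x')$.
\item[(T2)] At least $D$ different indices $\nu$ occur in $T$.
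\end{itemize}
There are also $\mu$ further relays, and one special terminal attached to exactly these. All other terminals see at least $D$ relays, so $\mathcal N$ has capacity $C$.

\begin{lemma}\label{achieve}
The network $\mathcal N$ has an $[a_i,b_i]$ solution for every block $i$, linear over $\F_{q_i}$ if the block is linear. Moreover, $\Phi(b)=\lfloor b^C\rfloor$ for $b\ge9B^4$, and $R_q(l)=\lfloor Cl\rfloor$ for $q^l\ge9B^4$.
\end{lemma}
\begin{proof}
Whenever $a^h\le b^\mu$, the special terminal is served by any injection, which we take to be linear in the linear case. For block $i$, view the messages as a point $x\in P_i$ and send $f_i(x)$ to relay $(f,\nu)$. The other terminals decode by (T1).

Now let $b\ge9B^4$ and $a^h\le b^\mu$. Then $\binom LD\le(3B^2)^D\le b^\mu$. A word in $[b]^L$ agrees in $D$ or more positions with at most $\binom LDb^{L-D}\le b^{L-\mu}$ words. We can therefore greedily choose $b^\mu$ words of which any two agree in fewer than $D$ positions. Encode the messages by these words, and send the $\nu$th symbol to each relay $(f,\nu)$. The terminals decode by (T2).

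For $a=q^r$ and $b=q^l$, use instead $L$ independent uniformly random linear maps $\F_q^{rh}\to\F_q^l$. The expected number of nonzero vectors annihilated by at least $D$ of them is less than $b^\mu\binom LDb^{-D}\le1$. Hence some choice is a linear solution.
\end{proof}

The next theorem says that over edge alphabets of size at most $B$, no code does better than the blocks used side by side. If a linear block $i$ has the same characteristic as $\F_q$, let $e_i$ be the degree over $\F_q$ of the smallest field containing $\F_q$ and $\F_{q_i}$. Extending and then restricting scalars turns the block into an $(e_ir_i,e_il_i)$ linear solution over $\F_q$.

\begin{theorem}\label{key}
Fix $C$, $B$ and $I$. For all sufficiently large $h$ with $Ch$ an integer, $\mathcal N$ has the following properties.
\begin{itemize}
\item[(a)] If $\mathcal N$ has an $[a,b]$ solution with $b\le B$, then there is a finite multiset $J$ of blocks with
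\[ a\le\prod_{i\in J}a_i,\qquad \prod_{i\in J}b_i\le b. \]
\item[(b)] If $\mathcal N$ has an $(r,l)$ linear solution over $\F_q$ with $q^l\le B$, then there is a finite multiset $J$ of linear blocks of the same characteristic as $\F_q$ with
\[ r\le\sum_{i\in J}e_ir_i,\qquad \sum_{i\in J}e_il_i\le l. \]
\end{itemize}
In both parts $J$ may be empty.
\end{theorem}
The proof occupies Section~\ref{proof}. Taking the single linear block $(q,mk,mn)$, with $C=k/n$ and $B=q^W$, gives a multicast counterpart of the theorem of \cite{dasrai}.

\begin{corollary}
For all positive integers $k,n,m,W$ and every prime power $q$, there is a multicast network of capacity $k/n$ that has an $(mk,mn)$ linear solution over $\F_q$ and satisfies
\[ R_q(l)=G_q(l)=mk\lfloor l/(mn)\rfloor\qquad\text{for all }l\le W. \]
\end{corollary}

The single linear block $(2,1,1)$ with $C=1$ gives the following.

\begin{corollary}\label{binary}
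For every $B\ge2$ there is a multicast network of capacity $1$ with a $(1,1)$ linear solution over $\F_2$, such that $\Phi(b)=2^{\lfloor\log_2b\rfloor}$ for $b\le B$, and $R_q(l)=0$ whenever $q$ is odd and $q^l\le B$.
\end{corollary}
Sun \textit{et al.} \cite{sunfield} asked whether a multicast network that is linearly solvable over $\F_2$ is linearly solvable over every larger field. Corollary~\ref{binary} gives a negative answer, and so contradicts the positive answer claimed in the preprint \cite{ambadi}. In \cite{sunfield} the source has exactly $h$ outgoing edges. This can be arranged by placing a new source in front of ours, which does not affect $(1,1)$ solvability.

We can now prove the characterization. In it, $R_q$, $R$ and $G$ are functions from the positive to the nonnegative integers, and $\Phi$ is a function from the positive integers to themselves.

\begin{theorem}\label{main}
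Let $C>0$ be rational.
\begin{enumerate}
\item A family $(R_q)$, indexed by all prime powers, is the family of linear profiles of a multicast network of capacity $C$ if and only if it satisfies (L1)--(L3).
\item Fix a prime power $q$. There is a multicast network of capacity $C$ with $R_q=R$ and $G_q=G$ if and only if $R$ and $G$ are superadditive, $R\le G$, and $R(l)=G(l)=\lfloor Cl\rfloor$ for all large $l$. For any other integer $q\ge2$, the same holds with $R$ omitted.
\item A function $\Phi$ and a family $(R_q)$ are the profiles of a three-layer multicast network of capacity $C$ if and only if they satisfy (L1)--(L3) and (N1)--(N3).
\end{enumerate}
In parts 1 and 2 the network can also be chosen to have three layers.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{necessary}. For sufficiency, first note that no prescribed value exceeds the cut bound. Indeed, $kR_q(l)\le R_q(kl)\le Ckl$ for large $k$, and likewise for $R$ and $G$. Similarly, $\Phi(b)^k\le\Phi(b^k)\le b^{Ck}$ for $b\ge2$ and large $k$, while (N1) forces $\Phi(1)=1$.

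Choose $B\ge2$ so that every prescribed value with edge alphabet larger than $B$ equals the rounded cut bound. Form a block from each prescribed value with edge alphabet of size at most $9B^4$. These are the linear blocks $(q,R_q(l),l)$ or $(q,R(l),l)$, and the general blocks $[q^{G(l)},q^l]$ in part~2 and $[\Phi(b),b]$ in part~3. Omit those with $a_i=1$, and let $I$ consist of the rest. Take $h$ as in Theorem~\ref{key}.

By Lemma~\ref{achieve}, $\mathcal N$ achieves every prescribed value. For edge alphabets larger than $B$, the cut bound shows that it achieves no more.

Consider an $[a,b]$ solution with $b\le B$. In part~3, every block satisfies $a_i\le\Phi(b_i)$, by (N2) if it is linear. Theorem~\ref{key}(a) and (N1) give $a\le\prod_J\Phi(b_i)\le\Phi(b)$. In part~2, every block has sizes $q^{r'},q^{l'}$ with $r'\le G(l')$. The function $G$ is superadditive and hence nondecreasing, so the same argument gives $r\le G(l)$ for every $q$-ary $(r,l)$ solution with $q^l\le B$.

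Finally, consider an $(r,l)$ linear solution over $\F_q$ with $q^l\le B$, and take $J$ from Theorem~\ref{key}(b). In parts 1 and~3, (L2) gives
\[ e_ir_i=e_iR_{q_i}(l_i)\le e_iR_{q^{e_i}}(l_i)\le R_q(e_il_i)\qquad(i\in J). \]
Summing and using (L1) gives $r\le R_q(l)$. In part~2 every $e_i$ is $1$, and $r\le\sum_JR(l_i)\le R(l)$.
\end{proof}

For instance, part~3 applies with $C=1$, $\Phi(b)=b$, and $R_q(l)$ equal to $0$ for $q^l\le B$ and to $l$ otherwise. The resulting network attains capacity over every alphabet. Yet no linear code over a field, with edge alphabet of size at most $B$, delivers a single symbol of each message.

\section{Proof of Theorem~\ref{key}}\label{proof}
We use the finite Ramsey theorem for hypergraphs and one result from additive combinatorics. The latter combines the Balog--Szemer\'edi--Gowers theorem \cite[Section~2.5]{taovu} with Ruzsa's theorem on sets of small doubling in groups of bounded exponent \cite{ruzsa}.

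\begin{theorem}\label{bsg}
For every $\delta>0$ and integer $m$ there is $c>0$ with the following property. Let $\Gamma$ be a finite nonempty subset of an abelian group of exponent at most $m$. Suppose that $\gamma+\gamma'\in\Gamma$ for at least $\delta|\Gamma|^2$ pairs $(\gamma,\gamma')\in\Gamma^2$. Then some subgroup $H$ satisfies $|H|\le|\Gamma|/c$ and $|H\cap\Gamma|\ge c|\Gamma|$.
\end{theorem}

The idea of the proof is that on any large set of message tuples, a solution must in part imitate one of the blocks. Fixing the point that this block encodes divides the number of tuples by at most about $a_i^h$, and accounts for a factor $b_i$ of the edge alphabet. We then repeat the argument on what remains.

By the cut bound, only finitely many pairs $[a,b]$ and triples $(q,r,l)$ need be considered, so we fix one of them. The case $a=1$ is trivial, and we assume $a,b\ge2$. A \emph{constant} is a quantity independent of $h$ and of the solution. Asymptotic notation refers to $h\to\infty$ and is uniform over solutions.

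\subsection{Labels and frames}
Fix an $[a,b]$ solution. Let $\mathcal U$ be its set of $a^h$ message tuples, which we call \emph{inputs}, and order $\mathcal U$ arbitrarily. Let $E_{f,\nu}$ be the function on $\mathcal U$ sent to relay $(f,\nu)$.

For a linear block, put $V_i=P_i$ and $\pt x=x$. For a general block, put $V_i=\F_2^{P_i}$ and let $\pt x$ be the unit vector indexed by $x$. A \emph{label of type $i$} is a vector $\lambda=\pt{x'}-\pt x\in V_i$, where $x,x'\in P_i$ are distinct. We say that $f\in\mathcal F$ \emph{separates} $\lambda$ if $f_i(x)\ne f_i(x')$. This does not depend on the choice of $x,x'$ representing $\lambda$.

Let $u<u'$ be inputs. The set of relays $(f,\nu)$ with $E_{f,\nu}(u)=E_{f,\nu}(u')$ cannot be the set of relays of a terminal, so it violates (T1) or (T2). If it violates (T1), we can choose a type $i$ and a label $\lambda(u,u')$ of that type such that
\begin{equation}\label{label}
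f\text{ separates }\lambda(u,u')\quad\Longrightarrow\quad E_{f,\nu}(u)\ne E_{f,\nu}(u')\ \text{ for all }\nu.
\end{equation}
Otherwise we call the pair \emph{wild}, and fewer than $D$ indices $\nu$ occur in this set of relays. We say that $f$ \emph{cuts} a set $Q\subseteq\mathcal U$ if it separates the label of every pair in $Q$ that is not wild.

\begin{claim}\label{nocut}
No $f\in\mathcal F$ cuts a set of $b+1$ inputs.
\end{claim}
\begin{proof}
The wild pairs of such a set exclude at most $\binom{b+1}2(D-1)<L$ indices. For any other index $\nu$, the function $E_{f,\nu}$ is injective on the set, by \eqref{label}. But it takes at most $b$ values.
\end{proof}

A \emph{frame of type $i$} is a sequence of inputs $u_1<\dots<u_s$, all of whose pairs have type $i$, for which there are distinct points $x_1,\dots,x_s\in P_i$ with
\[ \lambda(u_j,u_k)=\pt{x_k}-\pt{x_j}\qquad(j<k). \]
For a linear block we normalize the points by $x_1=0$.

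\begin{claim}\label{frame}
For every $s$ there is a constant $n_0$ such that every set of $n_0$ inputs contains a frame of length $s$.
\end{claim}
\begin{proof}
We may assume $s\ge5$. Put $t=b+1$. We pass to subsequences several times, and each can be made as long as needed by increasing $n_0$.

By Ramsey's theorem there is a long subsequence in which all pairs are wild or all pairs have one type $i$. Claim~\ref{nocut} excludes the first case.

Let $\varphi$ be a linear functional on $V_i$. The field of scalars of $V_i$ embeds in $Y_i$, linearly if the block is linear. Hence $x\mapsto\varphi(\pt x)$ gives a member of $\mathcal F_i$, and it separates every label $\lambda$ with $\varphi(\lambda)\ne0$. By Claim~\ref{nocut}, no $\varphi$ takes the value $1$ on all labels of a $t$-set. These labels therefore satisfy a linear relation whose coefficients sum to $1$.

Colour each $t$-set by the coefficients of such a relation. The number of colours is a constant. By Ramsey's theorem there is a long subsequence $u_1<\dots<u_N$ on which one relation always holds. Writing $\lambda_{jk}=\lambda(u_j,u_k)$, we have
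\begin{equation}\label{relation}
\sum_{1\le\sigma<\tau\le t}c_{\sigma\tau}\lambda_{j_\sigma j_\tau}=0\quad\text{for all }j_1<\dots<j_t,\qquad\text{where }\sum_{\sigma<\tau}c_{\sigma\tau}=1.
\end{equation}

Keep the indices that are multiples of $t$ and at most $N-t$. Let $j<j'<k<k'$ be kept indices, and fix $\sigma<\tau$ with $c_{\sigma\tau}\ne0$. There is room to fix the other $t-2$ indices so that \eqref{relation} applies to all four choices $j_\sigma\in\{j,j'\}$, $j_\tau\in\{k,k'\}$. In the alternating sum of these four relations, only the term depending on both choices survives. Thus
\begin{equation}\label{rect}
\lambda_{jk}-\lambda_{j'k}-\lambda_{jk'}+\lambda_{j'k'}=0.
\end{equation}
Renumber the kept indices as $0,1,\dots,m+1$. By \eqref{rect}, for $1\le j<k\le m$,
\[ \lambda_{jk}=\alpha_j+\beta_k,\qquad\text{where }\alpha_j=\lambda_{j,m+1},\quad\beta_k=\lambda_{0k}-\lambda_{0,m+1}. \]
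For indices in $[m]$, relation \eqref{relation} now reads $\sum_\sigma\gamma_\sigma(j_\sigma)=0$, where
\[ \gamma_\sigma(j)=\Big(\sum_{\tau>\sigma}c_{\sigma\tau}\Big)\alpha_j+\Big(\sum_{\tau<\sigma}c_{\tau\sigma}\Big)\beta_j. \]
Varying $j_\sigma$ alone shows that $\gamma_\sigma(j)$ is independent of $j$ for $\sigma\le j\le m-t+\sigma$. Hence, for $t\le j\le m-t+1$,
\[ \alpha_j+\beta_j=\sum_\sigma\gamma_\sigma(j)=\sum_\sigma\gamma_\sigma(\sigma)=0. \]
In this range, then, $\lambda_{jk}=\beta_k-\beta_j$. Take $s$ indices from it and renumber them as $1,\dots,s$, so that $\lambda_{jk}=\lambda_{1k}-\lambda_{1j}$ for $1<j<k$.

For a linear block, put $x_1=0$ and $x_j=\lambda_{1j}$. These points are distinct because labels are nonzero. For a general block, view labels as two-element subsets of $P_i$. Any two of $\lambda_{12},\dots,\lambda_{1s}$ have a symmetric difference of size two, so they share exactly one point. Four or more such sets must have a common point $x_1$. Writing $\lambda_{1j}=\{x_1,x_j\}$ gives the frame.
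\end{proof}

We will count frames as follows. Let $A$ be a set of $n\ge n_0$ inputs. Suppose that every $n_0$-subset of $A$ contains a member of some collection of frames, in which those of type $i$ have length $s_i$. A given $s_i$-set lies in a random $n_0$-subset with probability at most $(n_0/n)^{s_i}$. By the union bound, for some $i$,
\begin{equation}\label{count}
A\text{ contains at least }|I|^{-1}(n/n_0)^{s_i}\text{ members of type }i.
\end{equation}

\subsection{Arbitrary codes}
Let $Z\subseteq\bigcup_iP_i$. Points of a general block are \emph{free over $Z$} if they are distinct and lie outside $Z$. Points of a linear block $i$ are free over $Z$ if they are linearly independent modulo the span of $Z\cap P_i$. In either case, any $f\in\mathcal F$ can be altered to take prescribed values on these points without changing its values on $Z$.

\begin{claim}\label{fibres}
For every $z$ there are constants $\delta>0$ and $n_0$ with the following property. Let $|Z|\le z$, and let $A$ be a set of $n\ge n_0$ inputs. Then there is a block $i$ for which, with $k=b_i$, there exist
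\begin{itemize}
\item points $x_1,\dots,x_k\in P_i$ that are free over $Z$;
\item disjoint sets $A_1,\dots,A_k\subseteq A$, each of size at least $\delta n/a_i^h$;
\item a set $\mathcal H\subseteq A_1\times\dots\times A_k$ of density at least $\delta$, such that for all $(u_1,\dots,u_k)\in\mathcal H$ and $j\ne j'$, the pair $\{u_j,u_{j'}\}$ has type $i$ and label $\pm(\pt{x_j}-\pt{x_{j'}})$.
\end{itemize}
\end{claim}
\begin{proof}
Choose a constant $s$ so that any $s-2$ distinct points of any $P_i$ include $b_i$ points that are free over $Z$. It suffices that $s-2\ge z+b_i$ for general blocks and $s-2\ge q_i^{z+b_i}$ for linear blocks. Apply Claim~\ref{frame}, and keep the first two inputs of the frame together with $b_i$ suitable others. Thus every $n_0$-set contains a frame $(v,w,u_1,\dots,u_{b_i})$, of some type $i$, whose last $b_i$ points are free over $Z$.

By \eqref{count} and averaging, we can fix $i,v,w$ so that at least $\delta_0n^k$ tuples $(u_1,\dots,u_k)\in A^k$ complete such a frame. Here $k=b_i$ and $\delta_0>0$ is a constant. The point attached to an input $u$ in any of these tuples depends only on $u$. For a linear block it is $\lambda(v,u)$. For a general block it is the common element of $\lambda(v,u)$ and $\lambda(w,u)$. Call this point $\pi(u)$.

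The map $\pi$ has at most $a_i^h$ fibres. Those of size less than $\delta_0n/(2ka_i^h)$ together contain at most $\delta_0n/(2k)$ inputs, so they meet at most $\delta_0n^k/2$ tuples. The remaining tuples, at least $\delta_0n^k/2$ of them, lie in products of larger fibres. These products are disjoint subsets of $A^k$. In one of them, say $A_1\times\dots\times A_k$, the tuples therefore have density at least $\delta_0/2$. Let $\mathcal H$ be the set of tuples in this product, and let $x_j$ be the value of $\pi$ on $A_j$.
\end{proof}

The next claim is a form of dependent random choice \cite{fox}.

\begin{claim}\label{drc}
For every integer $t\ge1$ and all reals $0<\delta<1<\kappa$, there is a constant $\delta'>0$ such that the following holds for large $h$. Let $A\subseteq\mathcal U$, let $\mathcal W$ be a finite nonempty set, and let $\mathcal H\subseteq A\times\mathcal W$ have density at least $\delta$. Then there is $A'\subseteq A$ with $|A'|\ge\kappa^{-h}|A|-1$ such that, for every $t$-set $Q\subseteq A'$, the set
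\[ \mathcal H_Q=\{w\in\mathcal W:Q\times\{w\}\subseteq\mathcal H\} \]
has density at least $\delta'$ in $\mathcal W$.
\end{claim}
\begin{proof}
Put $m=\lfloor h\log\kappa/\log(1/\delta)\rfloor$. For large $h$ we have $m\ge\eta h$, with a constant $\eta>0$. Put $\delta'=a^{-t/\eta}$, and call a $t$-set $Q$ bad if $\mathcal H_Q$ has density less than $\delta'$.

Choose $w_1,\dots,w_m\in\mathcal W$ independently and uniformly. Let $A^*$ be the set of $u\in A$ with $(u,w_j)\in\mathcal H$ for all $j$. By convexity, $\mathbb E|A^*|\ge\delta^m|A|\ge\kappa^{-h}|A|$. The expected number of bad subsets of $A^*$ is at most $a^{ht}(\delta')^m\le1$. For some choice, $|A^*|$ minus the number of its bad subsets is thus at least $\kappa^{-h}|A|-1$. Delete one element from each bad subset.
\end{proof}

For an integer $m\ge1$, let $\Theta(m)$ be the maximum of $\prod_Ja_i$ over all multisets $J$ of blocks with $\prod_Jb_i\le m$. Then $\Theta\ge1$, the function $\Theta$ is nondecreasing, and $a_i\Theta(m)\le\Theta(b_im)$ for every block $i$.

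\begin{claim}\label{tree}
Let $t\ge2$ and $z\ge0$ be integers, and let $\theta>\Theta(t-1)$ be real. The following holds for large $h$. For every $A\subseteq\mathcal U$ with $|A|\ge\theta^h$, every $Z$ with $|Z|\le z$, and every $f\in\mathcal F$, some member of $\mathcal F$ agrees with $f$ on $Z$ and cuts a $t$-subset of $A$.
\end{claim}
\begin{proof}
We use induction on $t$, for all $z$ and $\theta$ at once. Since $\theta>1$, Claim~\ref{fibres} applies to $A$ for large $h$. Take $i$, $k=b_i$, the points $x_j$, the sets $A_j$ and $\mathcal H$ from that claim. Alter $f$, keeping its values on $Z$, so that $f_i(x_1),\dots,f_i(x_k)$ are distinct. Then add $x_1,\dots,x_k$ to $Z$.

If $t\le k$, then $f$ cuts any $t$ entries of a tuple in $\mathcal H$. This includes the case $t=2$.

Otherwise put $t'=\lceil t/k\rceil$. Then $2\le t'<t$ and $k(t'-1)\le t-1$, so $a_i\Theta(t'-1)\le\Theta(t-1)<\theta$. Choose constants $\kappa>1$ and $\theta'$ with
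\[ \Theta(t'-1)<\theta'<\theta/(\kappa a_i). \]
We select $t'$-sets $Q_j\subseteq A_j$ for $j=1,\dots,k$ in turn. Before step $j$ we have a set $\mathcal H_j\subseteq A_j\times\dots\times A_k$, of density at least a positive constant, with
\[ Q_1\times\dots\times Q_{j-1}\times\mathcal H_j\subseteq\mathcal H. \]
Initially $\mathcal H_1=\mathcal H$.

At step $j$, apply Claim~\ref{drc} to $\mathcal H_j$, with parameters $t'$ and $\kappa$ and with $\mathcal W=A_{j+1}\times\dots\times A_k$. For $j=k$, this $\mathcal W$ is a single point. We obtain $A_j'\subseteq A_j$ with
\[ |A_j'|\ge\delta\big(\theta/(\kappa a_i)\big)^h-1\ge(\theta')^h \]
for large $h$. By induction we can alter $f$, keeping its values on the current $Z$, so that it cuts a $t'$-set $Q_j\subseteq A_j'$. For each label in $Q_j$, add to $Z$ two points representing it. Then $f$ will still cut $Q_j$ after all later alterations. Put $\mathcal H_{j+1}=(\mathcal H_j)_{Q_j}$.

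The size of $Z$ never exceeds $z+k+kt^2$. Since $I$ is finite, only finitely many lower bounds on $h$ are imposed. At the end, $Q_1\times\dots\times Q_k\subseteq\mathcal H$. The final $f$ cuts each $Q_j$. It also separates the label of every pair from two different sets $Q_j,Q_{j'}$, because $f_i(x_j)\ne f_i(x_{j'})$. So it cuts their union, which has $kt'\ge t$ elements.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{key}(a):} Suppose that $a>\Theta(b)$. Apply Claim~\ref{tree} with $t=b+1$, $\theta=a$, $A=\mathcal U$ and $Z=\emptyset$. For large $h$, some $f$ cuts a set of $b+1$ inputs. This contradicts Claim~\ref{nocut}. \qed

\subsection{Linear codes}
Now let the solution be linear over a field $\F_q$ of characteristic $p$. Thus $\mathcal U=\F_q^{rh}$ and $b=q^l$. The word \emph{subspace} will mean $\F_q$-subspace. The set of relays on which $u$ and $u'$ agree depends only on $u'-u$. We can therefore choose the type and label of a pair $u<u'$ to depend only on $u'-u$, and we write $\lambda(u,u')=\lambda(u'-u)$. For each nonzero $v$ that is not wild, \eqref{label} becomes
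\begin{equation}\label{linlabel}
f\text{ separates }\lambda(v)\quad\Longrightarrow\quad E_{f,\nu}(v)\ne0\ \text{ for all }\nu.
\end{equation}

Choose $(f,\nu)\in\mathcal F\times[L]$ uniformly at random, and write $E=E_{f,\nu}$. For a subspace $U\subseteq\mathcal U$, put $\rho(U)=\mathbb E\dim E(U)$. This is nondecreasing in $U$ and lies in $[0,l]$. Call $U$ \emph{stable} if
\[ \rho(U)-\rho(U')\le h^{-1/2}\dim(U/U')\qquad\text{for all subspaces }U'\subseteq U. \]
Every subspace $U_0$ contains a stable subspace of codimension at most $l\sqrt h$. Indeed, take $U\subseteq U_0$ minimizing $\rho(U)+h^{-1/2}\dim(U_0/U)$.

\begin{claim}\label{fourier}
Let $\alpha>0$ be a constant, let $U$ be stable, and let $A\subseteq U$ satisfy $|A|\ge\alpha|U|$. There is a subspace $U_A\subseteq U$ of codimension $O(1)$ such that, with probability $1-o(1)$, both of the following hold:
\begin{itemize}
\item[(i)] $A\cap\ker E$ is nonempty;
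\item[(ii)] every homomorphism from $(U,+)$ to a finite abelian group that is constant on $A\cap\ker E$ vanishes on $U_A\cap\ker E$.
\end{itemize}
\end{claim}
\begin{proof}
For a character $\chi$ of $(U,+)$, put $\widehat A(\chi)=|U|^{-1}\sum_{u\in A}\chi(u)$. Let $S$ be the set of $\chi$ with $|\widehat A(\chi)|\ge\alpha/(2b)$. Parseval's identity gives $|S|\le4b^2/\alpha^2$. Put
\[ U_A=\{u\in U:\chi(cu)=1\text{ for all }\chi\in S,\ c\in\F_q\}. \]
This is a subspace of bounded codimension. By stability and Markov's inequality, $E(U_A)=E(U)$ with probability $1-O(h^{-1/2})$. Assume this, and put $N=U\cap\ker E$. Then $U_A+N=U$.

Let $N^\perp$ be the group of characters trivial on $N$. It has at most $b$ elements. None of its nontrivial elements lies in $S$, since such an element would be trivial on $U_A+N$. For every character $\chi$,
\begin{equation}\label{poisson}
\frac1{|N|}\sum_{u\in A\cap N}\chi(u)=\sum_{\xi\in N^\perp}\widehat A(\chi\xi).
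\end{equation}
Taking $\chi=1$ gives $|A\cap N|/|N|\ge\alpha/2$, which proves (i).

If $\chi$ is constant on $A\cap N$, then the left side of \eqref{poisson} has modulus at least $\alpha/2$. Hence $\chi\xi\in S$ for some $\xi\in N^\perp$, and $\chi$ is trivial on $U_A\cap N$. To obtain (ii), apply this to the composition of the homomorphism with each character of its target.
\end{proof}

A random $f$ separates a given label with probability at least $1/2$. When it does, \eqref{linlabel} shows that $\ker E$ contains no vector with that label. Claim~\ref{fourier}(i) therefore has the following consequence:
\begin{equation}\label{rare}
\text{if $U$ is stable, then each label is carried by only $o(|U|)$ vectors of $U$.}
\end{equation}

\begin{claim}\label{hom}
Let $U$ be stable with $\dim U\ge\sqrt h$, and let $h$ be large. Then there are a linear block $i$ of characteristic $p$, an additive map $\psi:U\to V_i$, a vector $v_0\in V_i$, and a set $A\subseteq U$ of $\Omega(|U|)$ vectors of type $i$, such that
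\[ \lambda(u)=\psi(u)+v_0\qquad(u\in A). \]
Moreover, $|\psi(U)|\to\infty$.
\end{claim}
\begin{proof}
By Claim~\ref{frame} and \eqref{count}, $U$ contains $\Omega(|U|^3)$ frames $u_1<u_2<u_3$ of one type $i$. Put $v=u_2-u_1$ and $w=u_3-u_2$. Each pair $(v,w)$ arises from at most $|U|$ frames. Hence, for $\Omega(|U|^2)$ pairs, the vectors $v,w,v+w$ have type $i$ and
\[ \lambda(v)+\lambda(w)=\lambda(v+w). \]

Let $\Gamma=\{(v,\lambda(v)):v\in U\text{ has type }i\}\subseteq U\times V_i$. Then $|\Gamma|\le|U|$ and $|\Gamma|=\Omega(|U|)$. Theorem~\ref{bsg} gives a subgroup $H$ with $|H|=O(|U|)$ and $|H\cap\Gamma|=\Omega(|U|)$. The projection of $H$ to $U$ has size $\Omega(|U|)$, so its kernel $\{0\}\times H_0$ has size $O(1)$.

The group $U\times V_i$ has squarefree exponent, so this kernel has a complement in $H$. The complement is the graph of an additive map on a subgroup of $U$. Extend that map to an additive map $\psi:U\to V_i$. Every $(u,\lambda(u))\in H\cap\Gamma$ satisfies $\lambda(u)-\psi(u)\in H_0$, and the pigeonhole principle gives $A$ and $v_0$.

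By \eqref{rare}, $|\psi(U)|\to\infty$. In particular $\psi\ne0$, so $V_i$ has characteristic $p$.

Suppose that the block is general. Then $\psi(U)+v_0$ is an affine $\F_2$-space of dimension $m\to\infty$. Since $\psi$ has fibres of equal size, an $\Omega(1)$ fraction of the $2^m$ vectors of this space have weight two. But projection onto some $m$ coordinates is injective on the space, so at most $1+m+\binom m2$ of its vectors have weight two. This is a contradiction for large $h$.
\end{proof}

\begin{claim}\label{descent}
Let $U$ be stable with $\dim U\ge\sqrt h$, and let $h$ be large. Then there are a linear block $i$ of characteristic $p$ and a subspace $U'\subseteq U$ with
\[ \dim(U/U')\le e_ir_ih+O(1),\qquad\rho(U')\le\rho(U)-e_il_i+o(1). \]
\end{claim}
\begin{proof}
Take $i,\psi,v_0,A$ from Claim~\ref{hom}, and $U_A$ from Claim~\ref{fourier}. Let $K$ be the smallest field containing $\F_q$ and $\F_{q_i}$. Extend scalars from $\F_{q_i}$ to $K$, so that $V_i\subseteq\widetilde V=K^{r_ih}$ and $Y_i\subseteq\widetilde Y=K^{l_i}$. Let $\widetilde f:\widetilde V\to\widetilde Y$ be the $K$-linear extension of $f_i$. Over $\F_q$, the spaces $\widetilde V$ and $\widetilde Y$ have dimensions $e_ir_ih$ and $e_il_i$.

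\emph{Choice of $U'$.} The automorphisms $\sigma$ of $\F_q$ form a $K$-basis of the space of additive maps $\F_q\to K$. This follows from the linear independence of characters and a dimension count. So for each $u\in U$ there are unique vectors $\psi_\sigma(u)\in\widetilde V$ with
\[ \psi(cu)=\sum_\sigma\sigma(c)\psi_\sigma(u)\qquad(c\in\F_q). \]
By uniqueness, each $\psi_\sigma$ is additive and satisfies $\psi_\sigma(cu)=\sigma(c)\psi_\sigma(u)$. Applying $\widetilde f$ and using independence again, we get
\begin{equation}\label{semi}
f_i(\psi(cu))=0\text{ for all }c\in\F_q\quad\Longrightarrow\quad\widetilde f(\psi_\sigma(u))=0\text{ for all }\sigma.
\end{equation}
We have $\psi=\sum_\sigma\psi_\sigma$, and $U_A$ has bounded index in $U$. We can therefore choose $\sigma$ so that the subspace $M=\psi_\sigma(U_A)$ satisfies $|M|\to\infty$. Put $U'=U_A\cap\ker\psi_\sigma$. This is a subspace, and $\dim(U_A/U')=\dim M\le e_ir_ih$.

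\emph{The loss of rank.} By \eqref{linlabel}, every $u\in A\cap\ker E$ satisfies $f_i(\psi(u)+v_0)=0$. Thus $f_i\circ\psi$ is constant on $A\cap\ker E$. By Claim~\ref{fourier}(ii), with probability $1-o(1)$ it vanishes on the subspace $U_A\cap\ker E$. By \eqref{semi}, so does $\widetilde f\circ\psi_\sigma$. In that event, $E(u)\mapsto\widetilde f(\psi_\sigma(u))$ is a well-defined additive surjection $E(U_A)\to\widetilde f(M)$ that annihilates $E(U')$. Hence
\begin{equation}\label{drop}
\dim E(U)\ge\dim E(U')+\dim\widetilde f(M).
\end{equation}

\emph{Surjectivity on $M$.} It remains to show that $\widetilde f(M)=\widetilde Y$ with probability $1-o(1)$. Fix a nonzero additive map $\varphi:\widetilde Y\to\F_p$. The pairing $(f_i,v)\mapsto\varphi(\widetilde f(v))$ on $\mathcal F_i\times M$ is $\F_p$-bilinear. Let $M_0$ be the subgroup of those $v\in M$ that pair to zero with every $f_i$. The two kernels of a bilinear pairing have equal index, so $\varphi$ vanishes on $\widetilde f(M)$ with probability $1/[M:M_0]$.

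Let $v\in M$ be nonzero, with a nonzero coordinate $v_j\in K$. For $y\in Y_i$, the map $f_i(x)=x_jy$ gives $\widetilde f(cv)=cv_jy$. As $c$ ranges over $\F_q$ and $y$ over $Y_i$, these vectors generate $\widetilde Y$ additively, because the products of elements of $\F_q$ and $\F_{q_i}$ generate $K$ additively. So $cv\notin M_0$ for some $c\in\F_q$. It follows that $\bigcap_{c\ne0}c^{-1}M_0=\{0\}$, and hence
\[ [M:M_0]\ge|M|^{1/(q-1)}\to\infty. \]
The number of maps $\varphi$ is bounded. So with probability $1-o(1)$ none of them vanishes on $\widetilde f(M)$, and then $\widetilde f(M)=\widetilde Y$.

By \eqref{drop}, the nonnegative quantity $\dim E(U)-\dim E(U')$ is thus at least $e_il_i$ with probability $1-o(1)$. Taking expectations proves the claim.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{key}(b):} Start with $\mathcal U$ and repeat the following step. Pass to a stable subspace of codimension at most $l\sqrt h$. If its dimension is less than $\sqrt h$, stop. Otherwise pass to the subspace given by Claim~\ref{descent}, and add its block to $J$.

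For large $h$, each use of Claim~\ref{descent} lowers $\rho$ by at least $1/2$, so the process stops with $|J|\le2l$. Adding up the losses in dimension and in $\rho$ gives
\[ rh\le h\sum_{i\in J}e_ir_i+O(\sqrt h),\qquad\sum_{i\in J}e_il_i\le l+o(1). \]
The numbers $r$, $l$ and both sums are integers. For large $h$, these are therefore the required inequalities. \qed

\section{Conclusion}\label{conclusion}
For zero-error multicast, the pairs $(r,l)$ achievable by linear codes over all finite fields, or by linear and arbitrary codes over one fixed alphabet, are constrained only by the elementary operations on codes and by eventual agreement with the min-cut bound. Every behaviour that these rules allow occurs in a three-layer network.

Two questions remain. Our proof gives no useful bound on the number of messages, and it does not describe the profiles that occur for a fixed $h$. Also, we have proved (N3) to be necessary only for three-layer networks. If it holds for all multicast networks, then the restriction to three layers can be removed from part~3 of Theorem~\ref{main}.

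\end{document}
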